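\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pr}{Problem}
\newtheorem{as}{Assumption}
\newtheorem{df}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pv}[1]{\left\langle #1\right\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\s}{\sigma}

\begin{document}

\title{\bf The Retirement Option in General Equilibrium:\\ Stock Volatility and the Equity Premium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the option of irreversible retirement affects the stock market. The economy has complete markets, a dividend that follows a geometric Brownian motion, and infinitely lived households with constant wages and a common, sufficiently large discount rate. Households may differ in wealth, in wages, and in their felicity functions before and after retirement, subject to smoothness and to bounds on relative risk aversion and on the ratio of the two marginal utilities. We prove that an equilibrium exists when fair lotteries are available at the initial date. In every equilibrium, the stock's volatility (its signed exposure to the dividend shock) and the equity premium are at least as high as in the economy with the same current employment and consumption and no further retirement. The market price of risk is the same. We give an exact formula for the gap, which is positive whenever the option affects any future price. When households can be ranked by their benefit from work, we obtain prices explicitly in terms of the Lagrange multipliers. An example shows that the option can multiply volatility by an arbitrarily large factor.
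\end{abstract}

\medskip
{\bf JEL Classification Codes}: D15, D51, G11, G12, J26

\medskip
{\em Keywords}: Equity Premium, General Equilibrium, Option Value, Retirement, Volatility

\section{Introduction}

This study asks what the option to retire does to asset prices. Models of voluntary retirement usually take prices as given, and they find that the option makes people bolder investors. It gives human capital a negative beta (\citet{DL}), raises the demand for stock before retirement (\citet{CS}), and lowers effective risk aversion after a rally such as that of the 1990s (\citet{FP}). \citet{JK} point out that the predictions of these models can depend on the utility function, and they solve the individual problem for a general pair of felicity functions.

If many households behave in this way, however, prices must respond. One might guess that a greater appetite for risk lowers the equity premium, or that the answer again depends on preferences. We show that, at given consumption and employment, the option raises the premium, and that the sign of this effect does not depend on preferences.

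We place a continuum of households of the kind studied by \citet{JK} in an exchange economy with complete markets and a geometric Brownian dividend. They share a discount rate, but each has its own wealth, wage and pair of felicity functions, subject to the regularity and growth conditions of Assumption \ref{as:1}. We obtain three results.
\begin{itemize}
\item[(i)] An equilibrium exists if households can take fair lotteries at the initial date (Theorem \ref{thm:exist}). Without lotteries existence can fail, but every equilibrium without lotteries is covered by the other results.
\item[(ii)] In every equilibrium and at almost every date,
\[
\s^0_t\le \s^S_t\le \s+\theta_t
\]
(Theorem \ref{thm:main}). Here $\s^S_t$ is the signed volatility of the stock, $\s$ is the volatility of the dividend, and $\theta_t>0$ is the market price of risk. The benchmark $\s_t^0$ is the stock's volatility in the \emph{frozen economy}, which has the same current employment and consumption and no further retirement. The market price of risk is the same in both economies, so the equity premium is at least as high with the option. The first inequality is strict unless the option has no effect on any future price.
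\item[(iii)] If households can be ranked by their benefit from work (Assumption \ref{as:2}), as in the standard models, they retire only when the dividend is at a record high. The stock price is then the frozen price plus an explicit nonnegative term (Theorem \ref{thm:explicit}). The upper bound in (ii) can be approached, and $\s^S_t/\s^0_t$ can be arbitrarily large (Proposition \ref{pro:sharp}).
\end{itemize}

The difficulty in (ii) is that the state of the economy includes the whole set of households still at work. With general preferences we know neither the order in which they retire nor the shape of the retirement region. Our proof uses neither. The social value of the retirement options is an excessive function of the dividend, so it is touched from above by a nonnegative combination of two powers. We show that the volatility of the stock is determined by this smooth majorant. One power raises the price and the other lowers it, but both raise volatility.

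The closest equilibrium studies are \citet{Basak}, in which labor supply is reversible, and \citet{ABM}, who study retirement flexibility in an overlapping generations model. Competitive equilibria with irreversible investment are studied by \citet{Leahy}, \citet{BK}, \citet{Kogan} and, with heterogeneous producers, \citet{KPZ}. The decomposition into stopping problems in Section \ref{sec:ex} comes from that literature. We use welfare weights as in \citet{Negishi}, lotteries as in \citet{Rogerson}, and market noise in place of lotteries in the spirit of \citet{SW}. For mean field games of timing on a fixed filtration, the existence results of \citet{HTZ} require common noise generated by a countable partition or a monotonicity condition, and we assume neither. For the regularity of value functions in singular control see \citet{FFRR} and \citet{CQ}. Our argument works along the optimal path and does not need such results. We know of no earlier theorem that signs the price effect of irreversible retirement for general heterogeneous preferences.

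Section \ref{sec:model} describes the economy. Section \ref{sec:opt} gives the dual form of equilibrium and proves existence. Section \ref{sec:vol} proves the volatility theorem, Section \ref{sec:ex} solves examples, and Section \ref{sec:end} concludes. Two technical proofs are in the appendices.

\section{Model}\label{sec:model}

There is one good. Information is the augmented filtration $(\mathcal F_t)$ of a Brownian motion $B$, and all processes are progressively measurable. A stock in unit supply pays the dividend
\[
D_t=e^{X_t},\qquad X_t=X_0+\nu t+\s B_t,\qquad \s>0 .
\]
All households discount at the rate $\rho>0$. We write
\[
\pv{f}_t=\E_t\left[\int_t^\infty e^{-\rho(s-t)}f_s\,ds\right],\qquad \pv f=\pv f_0,\qquad
\LL=\frac{\s^2}{2}\frac{d^2}{dx^2}+\nu\frac{d}{dx}-\rho .
\]
Let $n_1>0>n_2$ be the roots of $\frac12\s^2n^2+\nu n-\rho=0$. Then $\pv{D^n}<\infty$ exactly when $n_2<n<n_1$.

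Household types $i$ lie in a compact metric space $\II$ and have the Borel probability distribution $\mu$. Each type is a continuum of identical households. Type $i$ initially owns $\alpha_i>0$ shares, with $\int\alpha_i\,d\mu=1$, and earns the wage $\e_i>0$ until it retires. Both $\alpha_i$ and $\e_i$ are continuous in $i$, and we put $\bar\e=\int\e_i\,d\mu$. Retirement is irreversible. The felicity function is $u^i_B$ before retirement and $u_A^i$ after it.

\begin{as}\label{as:1}
There are constants $0<\g_0<1<\g_1$ such that:
\begin{itemize}
\item[(i)] For $j=A,B$, the function $u_j^i:(0,\infty)\to\mathbb R$ and its first three derivatives are continuous in $(i,c)$, $(u^i_j)'>0$, and $\g_0\le -c\,(u_j^i)''(c)/(u_j^i)'(c)\le\g_1$.
\item[(ii)] The ratio $(u_B^i)'(c)/(u_A^i)'(c)$ is bounded and bounded away from zero, uniformly in $(i,c)$.
\item[(iii)] $n_2<-\g_1$ and $n_1>p\equiv\g_1(1-\g_0)/\g_0$.
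\end{itemize}
\end{as}

Condition (iii) holds when $\rho$ is large enough, and it keeps prices and utilities finite.

A \emph{price process} is a process $Y>0$ with $\pv{Y(1+D)}<\infty$. The stochastic discount factor is proportional to $e^{-\rho t}Y_t$, and markets are complete. Let $\cL$ be the set of adapted, right-continuous, nonincreasing processes with values in $[0,1]$. A \emph{plan} consists of $L\in\cL$ and positive consumption processes $c^B,c^A$ such that $\pv{L\,u_B^i(c^B)^-+(1-L)u_A^i(c^A)^-}<\infty$. It is \emph{pure} if $L_t={\bf 1}_{\{t<\tau\}}$ for a stopping time $\tau$ with values in $[0,\infty]$. In general
\begin{equation}\label{eq:mix}
L_t=\int_0^1{\bf 1}_{\{t<\tau_v\}}\,dv,\qquad \tau_v=\inf\{t: L_t\le v\}.
\end{equation}
A plan is therefore a lottery over pure plans, drawn at date $0$, and $L_t$ is the fraction of the type that is still at work.

\begin{pr}\label{pr:1}
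Given $Y$, type $i$ chooses a plan to maximize $\pv{L\,u_B^i(c^B)+(1-L)u_A^i(c^A)}$ subject to
\begin{equation}\label{eq:budget}
\pv{Y\left(L(c^B-\e_i)+(1-L)c^A\right)}\le\alpha_i\pv{YD}.
\end{equation}
\end{pr}

\begin{df}
An \emph{equilibrium} is a price process and a family of plans, jointly measurable in $(i,t,\omega)$, such that almost every type solves Problem \ref{pr:1} with finite utility and
\[
\int\left[L^i_t(c^{B,i}_t-\e_i)+(1-L^i_t)c_t^{A,i}\right]d\mu=D_t\qquad dt\times dP\text{-a.e.}
\]
A \emph{pure equilibrium} is defined in the same way, with only pure plans allowed.
\end{df}

Identical households can be given different pure plans by using the type space $\II\times[0,1]$, with the uniform distribution on the second factor. Assumption \ref{as:1} is in force throughout the paper.

\section{Optimization and Existence of Equilibrium}\label{sec:opt}

\subsection{Properties of the felicity functions}

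Let $I_j^i$ be the inverse of $(u_j^i)'$ and let $\tilde u_j^i(z)=\sup_{c>0}(u_j^i(c)-zc)$, so that $(\tilde u^i_j)'=-I_j^i$. The letter $C$ denotes a positive constant that may change from line to line. Assumption \ref{as:1} gives, for $k,z>0$,
\begin{equation}\label{eq:scale}
\min_{m=0,1}k^{-1/\g_m}\le\frac{I_j^i(kz)}{I_j^i(z)}\le\max_{m=0,1}k^{-1/\g_m},\qquad
\frac1C\le\frac{I^i_B(z)}{I^i_A(z)}\le C,\qquad \frac1C\le I_j^i(1)\le C .
\end{equation}
We call a measurable family of multipliers $y_i>0$ \emph{normalized} if $\int I_A^i(y_i)\,d\mu=1$. Let $\Lambda$ be the set of employment profiles, that is, of measurable maps $\ell:\II\to[0,1]$. It is separable under the norm $\|\cdot\|$ of $L^1(\mu)$. Put $G(x)=e^{-\g_1x}+e^{px}$. By Assumption \ref{as:1}(iii), the ratio $\pv{G(X)}_t/G(X_t)$ lies between two positive constants.

\begin{lem}\label{lem:bounds}
There is a constant $C_0$ for which the following statements hold.
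\begin{itemize}
\item[(a)] For normalized multipliers, $x\in\mathbb R$ and $\ell\in\Lambda$, the market clearing equation
\[
\int\left[\ell_i\left(I_B^i(y_iz)-\e_i\right)+(1-\ell_i)I_A^i(y_iz)\right]d\mu=e^x
\]
has a unique root $z=\hat z(x,\ell)$. It satisfies
\begin{equation}\label{eq:band}
C_0^{-1}(1+e^x)^{-\g_1}\le z\le C_0\left(e^{-\g_0x}+e^{-\g_1x}\right).
\end{equation}
\item[(b)] If $(x,z)$ satisfies \eqref{eq:band} and $y$ lies in a fixed compact subset of $(0,\infty)$, then
\[
z(1+e^x)+zI_j^i(yz)+|\tilde u_j^i(yz)|\le CG(x).
\]
\item[(c)] Let $\YY$ be the set of processes $Y$ such that $(X_t,Y_t)$ satisfies \eqref{eq:band}. Define the budget deficit
\[
N_i(y,Y,L)=\pv{Y\left(L(I_B^i(yY)-\e_i)+(1-L)I_A^i(yY)-\alpha_iD\right)}.
\]
There are $0<\underline y<\bar y$ such that, for all $i$, $Y\in\YY$ and $L\in\cL$, the deficit is positive if $y\le\underline y$ and negative if $y\ge\bar y$.
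\end{itemize}
\end{lem}

\begin{proof}
{\bf (a):} Aggregate consumption is continuous and strictly decreasing in $z$. By \eqref{eq:scale} it lies between $C^{-1}\min_mz^{-1/\g_m}$ and $C\max_mz^{-1/\g_m}$. It must equal a given number in $[e^x,e^x+\bar\e]$, and this yields \eqref{eq:band}.

{\bf (b):} From \eqref{eq:scale} and $(\tilde u^i_j)'=-I^i_j$ we get $zI_j^i(yz)+|\tilde u_j^i(yz)|\le C(z+z^{1-1/\g_0})$. By \eqref{eq:band}, both $z(1+e^x)$ and $z^{1-1/\g_0}$ are bounded by finite sums of terms $Ce^{nx}$ with $-\g_1\le n\le p$.

{\bf (c):} The numbers $\pv Y$ and $\pv{YD}$, and the cost of consumption at $y=1$, lie between positive constants that do not depend on $(i,Y,L)$. Passing from $1$ to $y$ multiplies that cost by at least $y^{-1/\g_1}$ if $y<1$, and by at most $y^{-1/\g_1}$ if $y>1$.
\end{proof}

\subsection{Dual formulation}

Following \citet{JK}, we define the marginal benefit of work, its normalized version, and the utility value of lifetime labor:
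\[
h_i(z)=\tilde u_B^i(z)-\tilde u_A^i(z)+\e_iz,\qquad \Psi_i(z)=\frac{h_i(z)}{z},\qquad
\cP_i(Y)=\sup_\tau\E\left[\int_0^\tau e^{-\rho t}h_i(Y_t)\,dt\right].
\]
By \eqref{eq:mix}, $\cP_i(Y)=\sup_{L\in\cL}\pv{Lh_i(Y)}$. Since $z^2\Psi_i'(z)=u_A^i(I_A^i(z))-u_B^i(I_B^i(z))$, their Assumption 1(ii) makes $\Psi_i$ strictly increasing. We impose this property only where we say so.

\begin{pro}\label{pro:dual}
Consider an equilibrium or a pure equilibrium. After $Y$ is multiplied by a constant, there are normalized multipliers $y_i\in[\underline y,\bar y]$ such that $Y_t=\hat z(X_t,L_t)$ a.e., where $L_t=(L_t^i)_{i\in\II}$, and for almost every $i$:
\begin{itemize}
\item[(a)] workers consume $I_B^i(y_iY_t)$ and retirees consume $I_A^i(y_iY_t)$;
\item[(b)] $N_i(y_i,Y,L^i)=0$ and $\pv{L^ih_i(y_iY)}=\cP_i(y_iY)$.
\end{itemize}
Conversely, these conditions define an equilibrium. In particular, every pure equilibrium is an equilibrium.
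\end{pro}

The proof is in Appendix \ref{app:A}. For normalized multipliers in a compact subset of $(0,\infty)$, define
\begin{equation}\label{eq:U}
H(z,\ell)=\int\frac{\tilde u_A^i(y_iz)+\ell_ih_i(y_iz)}{y_i}\,d\mu,\qquad U(x,\ell)=\min_{z>0}\left\{H(z,\ell)+e^xz\right\}.
\end{equation}
The function $H$ is affine in $\ell$, and $H_{zz}>0$. The first order condition in \eqref{eq:U} is the market clearing equation, so the unique minimizer is $\hat z(x,\ell)$.

\subsection{Existence}

\begin{theorem}\label{thm:exist}
Under Assumption \ref{as:1}, an equilibrium (with lotteries allowed) exists.
\end{theorem}

\begin{proof}
A type may be indifferent among retirement dates that earn different incomes, so we first make its choice unique. For $\eta\in[0,1]$ let
\[
j_i^\eta(Y,L)=\pv{\tilde u_A^i(Y)+Lh_i(Y)-\eta L^2},\qquad J_i^\eta(Y)=\max_{L\in\cL}j_i^\eta(Y,L).
\]
An a.e.\ limit of elements of $\cL$ has a version in $\cL$. Hence $\cL$ is a closed, bounded, convex subset of $L^2(e^{-\rho t}dt\times dP)$, and the maximum is attained. For $\eta>0$ the maximizer $L_i^\eta(Y)$ is unique, and strong concavity gives
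\[
2\eta\pv{\left(L_i^\eta(Y)-L_k^\eta(Y')\right)^2}\le\pv{|h_i(Y)-h_k(Y')|}.
\]
Give $\YY$ the topology of convergence in the measure $e^{-\rho t}dt\times dP$. By Lemma \ref{lem:bounds}(b) and dominated convergence, $J_i^\eta(yY)$ is continuous in $(\eta,i,y,Y)$, and for $\eta>0$ the process $L_i^\eta(yY)$ is continuous in $(i,y,Y)$. We also use the bound
\begin{equation}\label{eq:convex}
(\tilde u_A^i+Lh_i)''\ge\min\{(\tilde u_A^i)'',(\tilde u_B^i)''\}>0\qquad\text{for all }L\in[0,1].
\end{equation}

\medskip\noindent{\bf Claim 1:} For $Y\in\YY$, the function $y\mapsto J_i^\eta(yY)+y\alpha_i\pv{YD}$ has a unique minimizer $y_i^\eta(Y)\in[\underline y,\bar y]$, which is continuous in $(\eta,i,Y)$. If $\eta>0$, then $N_i(y,Y,L_i^\eta(yY))$ has the sign of $y_i^\eta(Y)-y$.

\medskip\noindent{\bf Proof of Claim 1:} The function is strictly convex by \eqref{eq:convex}. If $L$ is a maximizer at $y$, then $-N_i(y,Y,L)$ is a subgradient there. Lemma \ref{lem:bounds}(c) locates the minimizer, and its continuity follows from uniqueness. For $\eta>0$ this subgradient is continuous in $y$, so it is the derivative.

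\medskip
Choose $C_1$ so that every family of multipliers in $[\underline y,\bar y]$ lies in $[1/C_1,C_1]$ after it is normalized by a common factor. For a probability measure $\pi$ on $\II\times[1/C_1,C_1]$ put
\[
\Phi^{\eta}_\pi(Y)=\int y^{-1}J_i^\eta(yY)\,\pi(di,dy)+\pv{YD}.
\]

\noindent{\bf Claim 2:} $\Phi_\pi^\eta$ has a unique minimizer $Y^{\eta,\pi}$ on $\YY$. It is continuous in $(\eta,\pi)$ for weak convergence of $\pi$.

\medskip\noindent{\bf Proof of Claim 2:} By \eqref{eq:convex} there is a positive continuous function $\lambda$ such that
\[
\tfrac12\Phi_\pi^\eta(Y)+\tfrac12\Phi_\pi^\eta(Y')-\Phi_\pi^\eta\left(\tfrac12(Y+Y')\right)\ge\pv{\lambda(X)(Y-Y')^2}.
\]
Every minimizing sequence is therefore Cauchy in measure and converges to the unique minimizer. The functions $(i,y)\mapsto y^{-1}J_i^\eta(yY)$, $Y\in\YY$, are uniformly bounded and equicontinuous. Indeed, the modulus of continuity of their integrands, taken uniformly over the interval \eqref{eq:band}, is dominated by $CG(X)$. They are also uniformly Lipschitz in $\eta$. Thus $(\eta_n,\pi_n)\to(\eta,\pi)$ implies $\Phi^{\eta_n}_{\pi_n}\to\Phi^\eta_\pi$ uniformly on $\YY$, and $Y^{\eta_n,\pi_n}$ is a minimizing sequence for $\Phi^\eta_\pi$.

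\medskip\noindent{\bf Claim 3:} For each $\eta>0$ there is $\pi$ such that, with $Y=Y^{\eta,\pi}$, $y_i=y_i^\eta(Y)$ and $L^i=L_i^\eta(y_iY)$, the multipliers are normalized, $Y=\hat z(X,L)$, and $N_i(y_i,Y,L^i)=0$ for all $i$.

\medskip\noindent{\bf Proof of Claim 3:} Map $\pi$ to the law under $\mu$ of $(i,k\,y_i^\eta(Y^{\eta,\pi}))$, where $k$ is the normalizing factor. This map is continuous, so the Schauder--Tychonoff theorem gives a fixed point $\pi$. Put $Y=Y^{\eta,\pi}$, $y_i=k\,y_i^\eta(Y)$ and $L^i=L_i^\eta(y_iY)$. Since $i\mapsto L^i$ is continuous, it has a jointly measurable version. Let
\[
\Gamma(Y',L')=\int y_i^{-1}j_i^\eta(y_iY',L'^{\,i})\,d\mu+\pv{Y'D}.
\]
Take $Y'=\hat z(X,L)\in\YY$, let $Y^s=Y+s(Y'-Y)$ for $s\in(0,1)$, and let $L^s$ be the family of maximizers at $Y^s$. By convexity,
\[
0\le\Phi^\eta_\pi(Y^s)-\Phi^\eta_\pi(Y)\le\Gamma(Y^s,L^s)-\Gamma(Y,L^s)\le s\left[\Gamma(Y',L^s)-\Gamma(Y,L^s)\right].
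\]
Divide by $s$ and let $s\to0$. This gives $\pv{H(Y,L)+DY}\le\pv{H(Y',L)+DY'}$. As $Y'$ is the unique pointwise minimizer, $Y=Y'$. The market therefore clears, and so $\int N_i(y_i,Y,L^i)\,d\mu=0$. By Claim 1 all these deficits have the sign of $1-k$. Hence $k=1$ and they all vanish.

\medskip
It remains to let $\eta\to0$. Write $\pi^\eta,Y^\eta,y^\eta,L^\eta$ for the objects of Claim 3. Along a sequence, $\pi^\eta$ converges weakly and $L^\eta$ converges weak$^*$ in $L^\infty(\mu\times dt\times P)$ to some $L$. By Mazur's lemma we may take $L^i\in\cL$. By Claims 1 and 2, $Y^\eta\to Y$ in $\YY$ and $y_i^\eta\to y_i$ for every $i$, with $(y_i)$ normalized. We also have
\[
\pv{L^{\eta,i}h_i(y_i^\eta Y^\eta)}\ge\cP_i(y_i^\eta Y^\eta)-\eta/\rho .
\]
Integrate this inequality and the budget equations over an arbitrary Borel set of types. Multiply the market clearing equation by $e^{-\rho t}Y_t^\eta$ and integrate it over an arbitrary measurable set of $(t,\omega)$. The three relations are affine in $L^\eta$, and their coefficients converge in $L^1$ by Lemma \ref{lem:bounds}(b). They therefore pass to the limit, where they give the conditions of Proposition \ref{pro:dual}.
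\end{proof}

\section{Stock Volatility and the Equity Premium}\label{sec:vol}

Fix any equilibrium, with the multipliers of Proposition \ref{pro:dual} and the right-continuous version $Y_t=\hat z(X_t,L_t)$ of its price process. Aggregate risk tolerance is $\mathcal T=\hat zH_{zz}(\hat z,\ell)$. It is at least aggregate consumption divided by $\g_1$, so $\mathcal T\ge e^x/\g_1$. From \eqref{eq:U},
\[
U_x=e^x\hat z,\qquad \hat z_x=-\hat z\,e^x/\mathcal T,\qquad U_{xx}=U_x(1-e^x/\mathcal T).
\]
Lemma \ref{lem:bounds}(b) then gives
\begin{equation}\label{eq:Ubounds}
|U|+|U_x|+|U_{xx}|\le CG(x),\qquad |U(x,\ell)-U(x,\ell')|\le CG(x)\|\ell-\ell'\| .
\end{equation}

\subsection{Asset prices and the frozen economy}

\begin{lem}\label{lem:ito}
Let $\theta_t=-\s\hat z_x(X_t,L_t)/Y_t\in(0,\s\g_1]$. Then
\[
dY_t=-\theta_tY_t\,dB_t+(\LL+\rho)\hat z(X_t,L_t)\,dt+dK_t,
\]
where $K$ has finite variation and is constant on every interval on which $L$ is constant.
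\end{lem}

The proof is in Appendix \ref{app:B}. The stock price is $S_t=Q_t/Y_t$, where $Q_t=\pv{YD}_t$. By martingale representation, $dQ_t=(\rho Q_t-Y_tD_t)\,dt+\zeta_t\,dB_t$ for some process $\zeta$. The martingale part of $dS_t$ is thus $S_t\s_t^S\,dB_t$, where
\[
\s_t^S=\theta_t+\zeta_t/Q_t .
\]
We call this signed quantity the \emph{volatility} of the stock. The money market account is the finite variation process $R_t=e^{\rho t}\,\mathcal E(-\int\theta\,dB)_t\,Y_0/Y_t$, where $\mathcal E$ is the stochastic exponential. It\^o's formula gives
\[
d(S_t/R_t)+(D_t/R_t)\,dt=(S_t/R_t)\,\s_t^S\,(\theta_t\,dt+dB_t).
\]
Hence $\theta_t$ is the market price of risk and $\theta_t\s_t^S$ is the equity premium.

In the \emph{frozen economy at date $t$}, employment stays at $L_t$ forever and the multipliers are unchanged. Its price process is $\hat z(X_s,L_t)$, $s\ge t$. This is a competitive equilibrium without a retirement option, in which every household has its actual consumption at date $t$. Its market price of risk at that date is $\theta_t$.

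The wealth distribution that supports the frozen economy is in general not the actual one. If all felicity functions have the same constant relative risk aversion $\g$, this does not matter. Frozen prices are then proportional to $(D_s+\int L_t^i\e_i\,d\mu)^{-\g}$ for every distribution of wealth.

For a continuous function $f$ with $|f|\le CG$, let
\begin{equation}\label{eq:Xi}
\Xi_f(x)=\kappa\left[\int_{-\infty}^xe^{n_2(x-v)}f(v)\,dv+\int_x^\infty e^{n_1(x-v)}f(v)\,dv\right],\qquad\kappa=\frac{2}{\s^2(n_1-n_2)}.
\end{equation}
This is the resolvent of $X$. Thus $\Xi_f$ is $C^2$, $\LL\Xi_f+f=0$ and $\Xi_f(X_t)=\pv{f(X)}_t$. Put $F(\cdot,\ell)=\Xi_{U(\cdot,\ell)}$, so that $F_x=\Xi_{U_x}$. The stock price and its volatility in the frozen economy are
\[
S_t^0=\frac{F_x(X_t,L_t)}{Y_t},\qquad \s_t^0=\theta_t+\s m_t,\qquad\text{where } m_t=\frac{F_{xx}}{F_x}(X_t,L_t).
\]
Differentiating \eqref{eq:Xi} multiplies its two integrals by $n_2$ and $n_1$. Since $U_x>0$, we obtain
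\begin{equation}\label{eq:m}
n_2<m_t<n_1 .
\end{equation}

\subsection{The social value of the retirement option}

A \emph{control} is a jointly measurable family $L'=(L'^{\,i})_{i\in\II}$ of elements of $\cL$.

\begin{pr}\label{pr:2}
For $x\in\mathbb R$ and $\ell\in\Lambda$, find $W(x,\ell)=\sup\pv{U(X,L')}$, where $X$ starts at $x$ and the supremum is over controls with $L'_0\le\ell$.
\end{pr}

The function $W$ is nondecreasing in $\ell$, and the constant control yields $F(x,\ell)$. We call $O=W-F\ge0$ the \emph{social value of the retirement option} and write $O_t=O(X_t,L_t)$.

\begin{lem}\label{lem:planner}
The following statements are true.
\begin{itemize}
\item[(a)] The equilibrium control $L$ attains $W(X_0,1)$. If $L'$ also attains it, then $\hat z(X,L')=Y$ a.e., and $L'^{\,i}$ attains $\cP_i(y_iY)$ for almost every $i$.
\item[(b)] $W$ is continuous, and $W_t\equiv\pv{U(X,L)}_t$ equals $W(X_t,L_t)$ for all $t$, almost surely.
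\item[(c)] For each $(x,\ell)$ there are $A_1,A_2\ge0$ such that $O(v,\ell)\le A_1e^{n_1v}+A_2e^{n_2v}$ for all $v$, with equality at $v=x$.
\item[(d)] $W(x,\ell)$ is a concave function of $e^x$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf (a):} By \eqref{eq:U} and Proposition \ref{pro:dual}, every control satisfies
\[
\pv{U(X,L')}\le\pv{H(Y,L')+DY}\le\pv{H(Y,L)+DY}=\pv{U(X,L)}.
\]
Equality in the two inequalities gives the two assertions about $L'$.

{\bf (b):} If $L'$ is allowed at $(x,\ell)$, then $L'\wedge\ell'$ is allowed at $(x',\ell')$. For $|x-x'|\le1$, the two payoffs differ by at most $CG(x)(|x-x'|+\|\ell-\ell'\|)$, by \eqref{eq:Ubounds}. So $W$ is continuous.

Conditionally on $\mathcal F_t$, the continuation of a control is a control for the Brownian motion $B_{t+\cdot}-B_t$. Therefore $\pv{U(X,L')}_t\le W(X_t,L'_t)$. In the other direction, partition the separable space $\mathbb R\times\Lambda$ into countably many small Borel sets, and choose a nearly optimal control at one point of each. After date $t$, use the control of the set that contains $(X_t,L'_t)$, truncated at $L'_t$. By the estimate above, this continuation comes arbitrarily close to $W(X_t,L'_t)$. Since $L$ is optimal, $W_t=W(X_t,L_t)$ almost surely. Both sides are right-continuous in $t$.

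{\bf (c):} Use the constant control $\ell$ until date $t$ and continue as in (b). This gives
\[
W(x,\ell)\ge\E\left[\int_0^te^{-\rho s}U(X_s,\ell)\,ds+e^{-\rho t}W(X_t,\ell)\right],
\]
and $F$ satisfies the same relation with equality. Hence $e^{-\rho t}O(X_t,\ell)$ is a continuous nonnegative supermartingale. Stop it when $X$ leaves a bounded interval. On that interval, $O(\cdot,\ell)$ then dominates the combination of $e^{n_1v}$ and $e^{n_2v}$ that agrees with it at the endpoints. This says that $e^{-n_2v}O(v,\ell)$ is a concave function of $e^{(n_1-n_2)v}\in(0,\infty)$, as in \citet{DK}. A supporting line of this function is nonnegative on $(0,\infty)$, so its slope $A_1$ and intercept $A_2$ are nonnegative.

{\bf (d):} By \eqref{eq:U}, $U$ is a minimum of functions that are affine in $(e^x,\ell)$. The dividend $D_t$ is linear in $D_0$, and the set of controls is convex.
\end{proof}

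The next lemma is the stopping problem of \citet[Proposition 3.3]{JK}, solved at frozen prices.

\begin{lem}\label{lem:stop}
Let $f(x)=\hat z(x,\ell)\,\varphi(\hat z(x,\ell))$, where $\varphi$ is continuous and strictly increasing and $|f|\le CG$. Put
\[
g(b)=\int_{-\infty}^be^{-n_2v}f(v)\,dv,\qquad x_R=\inf\{b:g(b)\le0\}\in[-\infty,\infty].
\]
Then $\tau_R=\inf\{t:X_t\ge x_R\}$ is the unique maximizer of $\E[\int_0^\tau e^{-\rho t}f(X_t)\,dt]$. If $f$ takes a negative value, then $x_R<\infty$ and $f(x)<0$ for $x\ge x_R$. For $X_0=x\le x_R$, the maximum is
\begin{equation}\label{eq:P}
P(x)=\Xi_f(x)-\kappa e^{n_1x}\int_{x_R}^\infty e^{-n_1v}f(v)\,dv .
\end{equation}
\end{lem}

\begin{proof}
The claim is clear if $f$ has no zero. Otherwise $f$ changes sign once, from positive to negative, at some $\bar x$. Then $g$ is positive up to $\bar x$. After $\bar x$ it decreases strictly to $-\infty$, by \eqref{eq:band} and $-n_2>\g_1$. Thus $\bar x<x_R<\infty$ and $g(x_R)=0$.

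Define $P$ by \eqref{eq:P} below $x_R$, and let $P=0$ elsewhere. Integration by parts gives
\[
P(x)=\kappa(n_1-n_2)e^{n_1x}\int_x^{x_R}e^{-(n_1-n_2)v}g(v)\,dv>0\qquad\text{for }x<x_R .
\]
So $P$ is $C^1$, $0\le P\le CG$, and $\LL P=-f{\bf 1}_{\{x<x_R\}}$ away from $x_R$. The process $e^{-\rho t}G(X_t)$ is bounded by $Ce^{-\rho t}\pv{G(X)}_t$, so it is of class (D) and tends to zero. It\^o's formula now yields, for every stopping time $\tau$,
\[
P(X_0)-\E\left[\int_0^\tau e^{-\rho t}f(X_t)\,dt\right]=\E\left[e^{-\rho\tau}P(X_\tau){\bf 1}_{\{\tau<\infty\}}\right]+\E\left[\int_0^\tau e^{-\rho t}|f(X_t)|{\bf 1}_{\{X_t\ge x_R\}}\,dt\right].
\]
Both terms on the right vanish at $\tau_R$. The first vanishes only if $\tau\ge\tau_R$, and the second only if $\tau\le\tau_R$.
\end{proof}

\subsection{The volatility theorem}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:1}, the following statements hold in every equilibrium, for almost every $(t,\omega)$.
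\begin{itemize}
\item[(a)] The social value of the option splits as $O_t=O_{1,t}+O_{2,t}$, with $O_{1,t},O_{2,t}\ge0$, in such a way that
\begin{align}
Y_t(S_t-S_t^0)&=n_1O_{1,t}+n_2O_{2,t},\label{eq:level}\\
Y_tS_t(\s_t^S-\s_t^0)&=\s\left[n_1(n_1-m_t)O_{1,t}+n_2(n_2-m_t)O_{2,t}\right].\label{eq:gap}
\end{align}
\item[(b)] $\s_t^0\le\s_t^S\le\s+\theta_t$. In particular, the equity premium $\theta_t\s_t^S$ is at least the premium $\theta_t\s_t^0$ of the frozen economy.
\item[(c)] $\s_t^S>\s_t^0$ if and only if $O_t>0$. If $O_t=0$, then $Y_s=\hat z(X_s,L_t)$ for all $s\ge t$.
\item[(d)] If every $\Psi_i$ is strictly increasing, then $\s_t^S>\s_t^0$ if and only if, with positive conditional probability, a positive mass of households retires after $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $O_{1,t}$ and $O_{2,t}$ as the solution of the linear system formed by $O_{1,t}+O_{2,t}=O_t$ and \eqref{eq:level}. Consider the $\mathcal F_t$-measurable $C^2$ function
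\[
\phi_t(x)=F(x,L_t)+O_{1,t}e^{n_1(x-X_t)}+O_{2,t}e^{n_2(x-X_t)} .
\]
By construction,
\begin{equation}\label{eq:phi}
\LL\phi_t+U(\cdot,L_t)=0,\qquad\phi_t(X_t)=W_t,\qquad\phi_t'(X_t)=Q_t .
\end{equation}

\noindent{\bf Claim 1:} For each $t$, almost surely, $W(\cdot,L_t)$ has derivative $Q_t$ at $X_t$, $W(\cdot,L_t)\le\phi_t$, and $O_{1,t},O_{2,t}\ge0$.

\medskip\noindent{\bf Proof of Claim 1:} The continuation of $L$ can also be used when $X$ is shifted by a constant $a$. Since $U_x(X,L)=DY$, the bounds \eqref{eq:Ubounds} give
\[
W(X_t+a,L_t)\ge\pv{U(X+a,L)}_t\ge W_t+aQ_t-Ca^2G(X_t).
\]
This holds almost surely for all rational $|a|\le1$, and the outer inequality extends to all $|a|\le1$ by continuity. By Lemma \ref{lem:planner}(c), $W(\cdot,L_t)$ is also touched from above at $X_t$ by a function $F(x,L_t)+A_1e^{n_1x}+A_2e^{n_2x}$ with $A_1,A_2\ge0$. Hence both $W(\cdot,L_t)$ and this majorant have derivative $Q_t$ at $X_t$. The value and the derivative determine $A_1$ and $A_2$, so the majorant is $\phi_t$.

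\medskip\noindent{\bf Claim 2:} $\zeta_t=\s\phi_t''(X_t)$ for almost every $(t,\omega)$.

\medskip\noindent{\bf Proof of Claim 2:} By martingale representation, $dW_s=(\rho W_s-U(X_s,L_s))\,ds+\beta_s\,dB_s$. Fix $t$. Retirement is irreversible, so for $s\ge t$,
\[
W_s=W(X_s,L_s)\le W(X_s,L_t)\le\phi_t(X_s).
\]
By \eqref{eq:phi} and It\^o's formula,
\begin{equation}\label{eq:Delta}
0\le e^{-\rho(s-t)}\left(\phi_t(X_s)-W_s\right)=\int_t^se^{-\rho(r-t)}\left[U(X_r,L_r)-U(X_r,L_t)\right]dr+M_s,
\end{equation}
where $M_s=\int_t^se^{-\rho(r-t)}(\s\phi_t'(X_r)-\beta_r)\,dB_r$. The time integral is $o(s-t)$ almost surely, by \eqref{eq:Ubounds} and the right continuity of $L$. Therefore $\delta^{-1}\inf_{[t,t+\delta]}M\to0$ almost surely as $\delta\downarrow0$.

Write $M$ as a time change of a Brownian motion. For $a,b>0$, the reflection principle gives
\[
P\left([M]_{t+\delta}>a\delta^2\right)\le P\Big(\inf_{[t,t+\delta]}M<-b\delta\Big)+P\left(|B_1|\le b/\sqrt a\right).
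\]
Let $\delta\to0$ and then $b\to0$. We obtain
\begin{equation}\label{eq:small}
\int_t^{t+\delta}\left(\s\phi_t'(X_r)-\beta_r\right)^2dr=o_P(\delta^2),
\end{equation}
where $o_P(\delta^k)$ denotes a term whose ratio to $\delta^k$ tends to zero in probability.

By Lebesgue's differentiation theorem and Fubini's theorem, almost every $t$ satisfies
\[
\int_t^{t+\delta}\left(|\beta_r-\beta_t|^2+|\zeta_r-\zeta_t|^2\right)dr=o(\delta)\quad\text{almost surely.}
\]
For such $t$, dividing \eqref{eq:small} by $\delta$ gives $\beta_t=\s\phi_t'(X_t)=\s Q_t$. So $\beta=\s Q$ a.e., and we may replace $\beta_r$ by $\s Q_r$ in \eqref{eq:small}. For the same $t$, uniformly in $r\in[t,t+\delta]$,
\[
\phi_t'(X_r)-Q_r=\left(\s\phi_t''(X_t)-\zeta_t\right)(B_r-B_t)+o_P(\delta^{1/2}).
\]
Hence \eqref{eq:small} implies
\[
\left(\s\phi_t''(X_t)-\zeta_t\right)^2\cdot\delta^{-2}\int_t^{t+\delta}(B_r-B_t)^2\,dr\longrightarrow0\quad\text{in probability.}
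\]
For every $\delta$, the second factor has the law of $\int_0^1B_r^2\,dr>0$. The first factor must therefore vanish.

\medskip\noindent{\bf Claim 3:} For each $t$, almost surely, $\phi_t''(X_t)\le Q_t$.

\medskip\noindent{\bf Proof of Claim 3:} Let $\chi=X_{t+\delta}-X_t$. By \eqref{eq:small}, $M_{t+\delta}=o_P(\delta)$, so \eqref{eq:Delta} gives
\[
W_{t+\delta}=W_t+Q_t\chi+\tfrac12\phi_t''(X_t)\chi^2+o_P(\delta).
\]
Lemma \ref{lem:planner}(d) and Claim 1 give $W_{t+\delta}\le W(X_{t+\delta},L_t)\le W_t+Q_t(e^\chi-1)$. Thus $(\phi_t''(X_t)-Q_t)\chi^2\le o_P(\delta)$. The claim follows because $\chi^2/\delta$ converges in law to $\s^2B_1^2$.

\medskip
We can now finish the proof. By Claim 2,
\[
Q_t(\s_t^S-\s_t^0)=\zeta_t-\s m_tQ_t=\s\left(\phi_t''(X_t)-m_t\phi_t'(X_t)\right).
\]
The terms in $F$ cancel by the definition of $m_t$, and what remains is \eqref{eq:gap}. Both coefficients in \eqref{eq:gap} are positive by \eqref{eq:m}. This proves (a), the lower bound in (b), and the first sentence of (c). Claims 2 and 3 give $\zeta_t\le\s Q_t$, which is the upper bound in (b).

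Fix $t$. Let $L'$ agree with $L$, except that on $\{O_t=0\}$ it stays at $L_t$ after $t$. Then $L'$ has the same payoff as $L$ in Problem \ref{pr:2}. Lemma \ref{lem:planner}(a) and right continuity give the second sentence of (c). The same lemma shows that both $L^i$ and $L'^{\,i}$ attain $\cP_i(y_iY)$ for almost every $i$.

Suppose now that every $\Psi_i$ is strictly increasing. On $\{O_t=0\}$, apply Lemma \ref{lem:stop} conditionally on $\mathcal F_t$, with $\ell=L_t$ and $\varphi(z)=y_i\Psi_i(y_iz)$. Together with \eqref{eq:mix}, it shows that type $i$ has only one optimal continuation. Hence $L'=L$, and no positive mass retires after $t$ on this event. Conversely, if no positive mass can retire after $t$, then $W_t=F(X_t,L_t)$ and $O_t=0$. This proves (d).
\end{proof}

If all relative risk aversions are at most one, then $\mathcal T\ge e^x$ and $m_t\ge0$. The theorem then gives $\s_t^S\ge\theta_t>0$, so the stock and the money market account alone complete the market.

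\section{Example}\label{sec:ex}

We now solve the model when households can be ranked.

\begin{as}\label{as:2}
$\Psi_i(z)=\e_i\psi(b_iz)$, where $b_i>0$ is continuous in $i$, the function $\psi$ is strictly increasing, and $\psi(0+)<0$.
\end{as}

This assumption covers the following three cases, each with an arbitrary distribution of the shares $\alpha_i$.
\begin{itemize}
\item[(1)] All households have the same wage and felicity functions, and these satisfy Assumptions 1(ii) and 2 of \citet{JK}.
\item[(2)] $u_B^i=u_A^i-l_i$ with $l_i>0$, as in \citet{CS}, and $u_A^i$, $l_i$, $\e_i$ all vary with $i$. Here $\psi(z)=1-1/z$.
\item[(3)] $u_B^i(c)=c^{1-\g}/(1-\g)$ and $u_A^i(c)=u_B^i(k_ic)$ with $k_i>1$, as in \citet{FP} and \citet{DL}, and $k_i$, $\e_i$ vary with $i$. Here $\psi(z)=1-z^{-1/\g}$.
\end{itemize}

Fix an equilibrium and put $a_i=b_iy_i$. Let $a(q)$, $0<q<\bar\e$, be the nonincreasing rearrangement of $a_i$ under the measure $\e_i\,\mu(di)$. The \emph{wage bill} of a profile $\ell$ is $\int\ell_i\e_i\,d\mu$. Let $\ell^q$ be the profile with wage bill $q$ that employs the types with the highest $a_i$, with tied types employed in equal proportion. Define
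\[
f_q(x)=\hat z(x,\ell^q)\,\psi\left(a(q)\hat z(x,\ell^q)\right),
\]
and let $x_R(q)$ be its threshold in Lemma \ref{lem:stop}. Since $\hat z\to0$ as $x\to\infty$, we have $x_R(q)<\infty$. Write $w_t$ for the wage bill of $L_t$, and $\bar X_t=\max_{s\le t}X_s$.

\begin{theorem}\label{thm:explicit}
Under Assumptions \ref{as:1} and \ref{as:2}, every equilibrium has the following properties.
\begin{itemize}
\item[(a)] The function $x_R$ is nonincreasing, and $w_t$ is the Lebesgue measure of $\{q:x_R(q)>\bar X_t\}$.
\item[(b)] Let $\cA(w)=-\kappa\int_0^w\int_{x_R(q)}^\infty e^{-n_1v}f_q(v)\,dv\,dq$ for $0\le w\le w_0$. Then $\cA(w)>0$ for $w>0$, and a.e.
\[
S_t=S_t^0+\frac{n_1\cA(w_t)D_t^{n_1}}{Y_t},\qquad\s_t^S=\s_t^0+\s(n_1-m_t)\left(1-\frac{S_t^0}{S_t}\right).
\]
\item[(c)] If $X_0<x_R(\bar\e-)$, the same prices support a pure equilibrium on $\II\times[0,1]$.
\end{itemize}
\end{theorem}

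\begin{proof}
{\bf (a):} We have $H(z,\ell)=H(z,0)+z\int\ell_i\psi(a_iz)\,\e_i\,d\mu$. Let $\ell$ have wage bill $w$. If $\ell$ differs from $\ell^w$ only within the tied marginal types, then $H(\cdot,\ell)=H(\cdot,\ell^w)$. Otherwise $H(z,\ell)<H(z,\ell^w)$ for every $z$, and so $U(\cdot,\ell)<U(\cdot,\ell^w)$. Since $t\mapsto\ell^{w_t}$ is a control and $L$ is optimal, $H(\cdot,L_t)=H(\cdot,\ell^{w_t})$ for all $t$.

Use $z=\hat z(x,\ell^q)$ in \eqref{eq:U}. As $a(\cdot)$ is nonincreasing,
\[
U(x,\ell^w)\le U(x,\ell^q)+\int_q^wz\,\psi(a(q')z)\,dq'\le U(x,\ell^q)+(w-q)f_q(x).
\]
So $w\mapsto U(x,\ell^w)$ is concave, with supergradient $f_q(x)$ at $q$. It follows that $f_q$ and $x_R(q)$ are nonincreasing in $q$. It also follows that every adapted, nonincreasing, right-continuous wage bill $w'$ satisfies
\begin{equation}\label{eq:slices}
\pv{U(X,\ell^{w'})}=\pv{U(X,0)}+\int_0^{\bar\e}\E\left[\int_0^{\tau_q}e^{-\rho t}f_q(X_t)\,dt\right]dq,\qquad\tau_q=\inf\{t:w_t'\le q\}.
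\end{equation}
By Lemma \ref{lem:stop}, each expectation is maximized only by the first time $X\ge x_R(q)$. These times are nonincreasing in $q$, so a single wage bill realizes all of them. It is the one in (a).

{\bf (b):} Apply the same argument to Problem \ref{pr:2} at $(x,L_t)$. Only the terms with $q<w_t$ appear in \eqref{eq:slices}, and for these $x_R(q)>\bar X_t$. By \eqref{eq:P}, $O(x,L_t)=\cA(w_t)e^{n_1x}$ for $x\le\bar X_t$. Positivity of $\cA$ follows from $f_q<0$ beyond $x_R(q)$. Claim 1 in the proof of Theorem \ref{thm:main} now gives $O_{1,t}=\cA(w_t)D_t^{n_1}$ and $O_{2,t}=0$. The two formulas are \eqref{eq:level} and \eqref{eq:gap}.

{\bf (c):} Let $T>0$ be the first time $X$ reaches $x_R(\bar\e-)$. Nobody retires before $T$. On $\{T<\infty\}$, the processes $X_{T+\cdot}$, $w_{T+\cdot}$ and $Y_{T+\cdot}$ depend only on the increments of $B$ after $T$. Let $P^*$ have density proportional to $e^{-\rho T}$. Replace $L^i_{T+\cdot}$ by its $P^*$-average over the path before $T$. At the given prices, market clearing and Proposition \ref{pro:dual}(b) are affine in $L$, and this averaging preserves them.

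The law of $T$ under $P^*$ has no atoms, so some function $\Upsilon$ of $T$ is uniform on $[0,1)$ under $P^*$. Let household $(i,v)$ retire at the first time $t\ge T$ at which $L_t^i\le(\Upsilon+v)\bmod1$. Averaging over $v$ recovers $L^i$, so the market clears. Averaging over $\Upsilon$ shows that each household has the same deficit and the same value of $\pv{Lh_i(y_iY)}$ as its type. Proposition \ref{pro:dual} applies.
\end{proof}

Between retirements, the extra term in the stock price has the form of an intrinsic bubble in the sense of \citet{FO}, although $S_t$ is exactly the present value of dividends. By \eqref{eq:m}, its share in the price rises with the dividend.

In case (2), $Y_t$ is a function of $D_t+w_t$ with a negative derivative. The process $K$ of Lemma \ref{lem:ito} then increases whenever $w$ falls, and by (a) this happens on a set of dates of Lebesgue measure zero. So the money market account is not absolutely continuous over any period in which a positive mass of households retires. In that case the constant interest rate of the individual models cannot be an equilibrium outcome. Singular interest arises for a different reason in \citet{KLS}.

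\subsection{CRRA felicity function}

Let all households be identical, with wage $\e$, $u_A'(c)=c^{-\g}$ for some $\g>1$, and $u_B=u_A-l$ for some $l>0$. The normalized multiplier is $1$, so equilibrium prices are unique and
\[
Y_t=(D_t+w_t)^{-\g},\qquad f_q(x)=(e^x+q)^{-\g}-l/\e .
\]

This example shows that Theorem \ref{thm:exist} needs lotteries. For small $q$ the threshold $x_R(q)$ is finite and strictly decreasing, so $0<w_0<\e$ for some values of $X_0$. Suppose there were a pure equilibrium for such an $X_0$. All households would have the same multiplier, by Claim 1 in the proof of Theorem \ref{thm:exist}, and hence the same consumption. Those who retire at date $0$ and those who keep working could not both have zero deficit.

We finally measure how large the effect on volatility can be.

\begin{pro}\label{pro:sharp}
Let $0<D_0<1$, $l=\e=1-D_0$ and $\rho=2\nu$. For small $\s$, Assumption \ref{as:1} holds and there is a pure equilibrium. It has $\theta_0=\g D_0\s$, and
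\[
\lim_{\s\to0}\frac{\s_0^S}{\s}=\g D_0+2-\frac{1+\g}{1+\g-\g D_0},\qquad 0<\lim_{\s\to0}\frac{\s_0^0}{\s}<1 .
\]
\end{pro}

\begin{proof}
As $\s\to0$ we have $n_1\to2$, $n_2\to-\infty$ and $\kappa\to1/\nu$. So Assumption \ref{as:1} holds for small $\s$, with $\g_1=\g$ and $\g_0$ close to $1$. Each $f_q$ dominates the function $(e^x+\e)^{-\g}-1$, which vanishes at $X_0$. Hence $x_R(\e-)>X_0$, and Theorem \ref{thm:explicit}(c) applies. Until the first retirement, $S$ is a smooth function of $X$, so its volatility at date $0$ is well defined. Since $D_0+\e=1$, we have $Y_0=1$ and $\theta_0=\g D_0\s$.

The function $U_x(x,1)=e^x(e^x+\e)^{-\g}$ and its derivatives are bounded. By dominated convergence,
\[
\nu F_x(X_0,1)\to D_0\mathcal J,\qquad\mathcal J=\int_1^\infty s^{-2}(\e+D_0s)^{-\g}\,ds .
\]
Because $n_2\to-\infty$, the threshold $x_R(q)$ tends to the zero $\log(1-q)$ of $f_q$. Let $\Theta(D)=\int_0^\e(1-(D+q)^{-\g})^+dq$. Then $\Theta(D_0)=0$, and $\Theta'(D)=\min\{1,D^{-\g}\}-(D+\e)^{-\g}$ for $D>D_0$. Theorem \ref{thm:explicit}(b) and integration by parts give
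\[
\nu\,n_1\cA(\e)D_0^{n_1}\to2\int_1^\infty s^{-3}\Theta(D_0s)\,ds=D_0\int_1^\infty s^{-2}\Theta'(D_0s)\,ds .
\]
Adding the two limits,
\[
\nu Q_0\to D_0\int_1^\infty s^{-2}\min\{1,(D_0s)^{-\g}\}\,ds=D_0\,\frac{1+\g-\g D_0}{1+\g}.
\]
Both $\phi=\phi_0$ and $\phi=F(\cdot,1)$ satisfy $\LL\phi'+U_x(\cdot,1)=0$, and $\phi'''(X_0)$ stays bounded as $\s\to0$. Hence $\nu\phi''(X_0)-2\nu\phi'(X_0)+D_0\to0$. For $\phi=\phi_0$ this gives the first limit. For $\phi=F(\cdot,1)$ it gives $\s_0^0/\s\to\g D_0+2-1/\mathcal J$.

For $s>1$ we have $s^{D_0}<\e+D_0s<e^{D_0(s-1)}$ and $s<e^{s-1}$. Therefore $1/(2+\g D_0)<\mathcal J<1/(1+\g D_0)$, which places the second limit in $(0,1)$.
\end{proof}

For $\g=5$ and a dividend share $D_0=1/3$, the first limit is $89/39\approx2.28$. With small dividend risk, the stock is then less volatile than the dividend without the option, and more than twice as volatile with it. If $D_0\to0$ with $k=\g D_0$ fixed, the first limit tends to $1+k=(\s+\theta_0)/\s$. The upper bound of Theorem \ref{thm:main} is therefore approached. Since $k$ is arbitrary, the ratio $\s_0^S/\s_0^0$ is unbounded across these economies.

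\section{Concluding Remarks}\label{sec:end}

We have proved that an economy of heterogeneous households with retirement options has an equilibrium when initial lotteries are available. At given consumption and employment, the options leave the market price of risk unchanged and raise the signed volatility of the stock and the equity premium. This prediction holds for every population that satisfies Assumption \ref{as:1}, whether consumption rises, falls or stays continuous at retirement.

The proof uses complete markets, a geometric Brownian dividend, constant wages, infinite lives and a common discount rate. We do not know whether the comparison survives retirement deadlines or borrowing constraints. Uniqueness of equilibrium with heterogeneous households is also open.

\begin{thebibliography}{99}

\bibitem[Adema et al.(2011)]{ABM} Adema, Y., Bonenkamp, J., and Meijdam, L. (2011). Retirement flexibility and portfolio choice in general equilibrium. Tinbergen Institute Discussion Paper 11-038/DSF13.

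\bibitem[Baldursson and Karatzas(1997)]{BK} Baldursson, F.~M. and Karatzas, I. (1997). Irreversible investment and industry equilibrium. {\em Finance and Stochastics}, 1:69--89.

\bibitem[Basak(1999)]{Basak} Basak, S. (1999). On the fluctuations in consumption and market returns in the presence of labor and human capital: An equilibrium analysis. {\em Journal of Economic Dynamics and Control}, 23:1029--1064.

\bibitem[Chen and Qian(2026)]{CQ} Chen, X. and Qian, S. (2026). Regularity of concave singular control value functions. arXiv:2609.23028.

\bibitem[Choi and Shim(2006)]{CS} Choi, K.~J. and Shim, G. (2006). Disutility, optimal retirement, and portfolio selection. {\em Mathematical Finance}, 16:443--467.

\bibitem[Dayanik and Karatzas(2003)]{DK} Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. {\em Stochastic Processes and their Applications}, 107:173--212.

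\bibitem[Dybvig and Liu(2010)]{DL} Dybvig, P.~H. and Liu, H. (2010). Lifetime consumption and investment: Retirement and constrained borrowing. {\em Journal of Economic Theory}, 145:885--907.

\bibitem[Farhi and Panageas(2007)]{FP} Farhi, E. and Panageas, S. (2007). Saving and investing for early retirement: A theoretical analysis. {\em Journal of Financial Economics}, 83:87--121.

\bibitem[Federico et al.(2024)]{FFRR} Federico, S., Ferrari, G., Riedel, F., and R\"ockner, M. (2024). Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces. arXiv:2406.07242.

\bibitem[Froot and Obstfeld(1991)]{FO} Froot, K.~A. and Obstfeld, M. (1991). Intrinsic bubbles: The case of stock prices. {\em American Economic Review}, 81:1189--1214.

\bibitem[He et al.(2023)]{HTZ} He, X., Tan, X., and Zou, J. (2023). A mean-field version of Bank--El Karoui's representation of stochastic processes. arXiv:2302.03300.

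\bibitem[Jeon and Koo(2021)]{JK} Jeon, J. and Koo, H.~K. (2021). A unified approach to retirement and consumption-portfolio choice. arXiv:2111.00369.

\bibitem[Karatzas et al.(1991)]{KLS} Karatzas, I., Lehoczky, J.~P., and Shreve, S.~E. (1991). Equilibrium models with singular asset prices. {\em Mathematical Finance}, 1(3):11--29.

\bibitem[Kardaras et al.(2025)]{KPZ} Kardaras, C., Pavlis, A., and Zervos, M. (2025). A dynamic competitive equilibrium model of irreversible capacity investment with stochastic demand and heterogeneous producers. arXiv:2512.03646.

\bibitem[Kogan(2001)]{Kogan} Kogan, L. (2001). An equilibrium model of irreversible investment. {\em Journal of Financial Economics}, 62:201--245.

\bibitem[Leahy(1993)]{Leahy} Leahy, J.~V. (1993). Investment in competitive equilibrium: The optimality of myopic behavior. {\em Quarterly Journal of Economics}, 108:1105--1133.

\bibitem[Negishi(1960)]{Negishi} Negishi, T. (1960). Welfare economics and existence of an equilibrium for a competitive economy. {\em Metroeconomica}, 12:92--97.

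\bibitem[Rogerson(1988)]{Rogerson} Rogerson, R. (1988). Indivisible labor, lotteries and equilibrium. {\em Journal of Monetary Economics}, 21:3--16.

\bibitem[Shell and Wright(1993)]{SW} Shell, K. and Wright, R. (1993). Indivisibilities, lotteries, and sunspot equilibria. {\em Economic Theory}, 3:1--17.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{pro:dual}}\label{app:A}

Suppose first that the conditions hold. Then $Y\in\YY$ and the market clears. By the definition of the conjugate functions, every plan that satisfies \eqref{eq:budget} has utility at most
\[
\pv{\tilde u_A^i(y_iY)}+\cP_i(y_iY)+y_i\alpha_i\pv{YD}.
\]
This bound is finite by Lemma \ref{lem:bounds}(b), and conditions (a) and (b) say that it is attained. So we have an equilibrium.

For the other direction, fix a type that solves its problem with finite utility. In the case of a pure equilibrium, ``plan'' below means ``pure plan''. Call the left side of \eqref{eq:budget} the cost of a plan. Let $V(x)$ be the supremum of utility over plans of cost at most $x$, and put $x_i=\alpha_i\pv{YD}$.

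\medskip\noindent{\bf Step 1: concavity.} Take two plans of finite cost and $\delta>0$. Form a new plan that works and consumes $1$ until $\delta$, and then follows the first plan if $B_\delta>0$ and the second otherwise. The new plan is pure if the two given plans are. Since $\mathcal F_{0+}$ is trivial, $\E[{\bf 1}_{\{B_\delta>0\}}Z]\to\frac12\E[Z]$ as $\delta\to0$ for every integrable $Z$. So the cost of the new plan tends to the average of the two costs, and the lower limit of its utility is at least the average of the two utilities. The closure of the hypograph of $V$ is therefore convex. As $V$ is nondecreasing, this means that $x\mapsto V(x+)$ is concave.

\medskip\noindent{\bf Step 2: the multiplier.} Each felicity function satisfies $cu'(c)\le C(1+|u(c)|)$. For $c\ge2$ this follows from $u(c)-u(1)\ge cu'(c)/2$, and for $c\le1/2$ from $u(1)-u(c)\ge cu'(2c)\ge2^{-\g_1}cu'(c)$. Also $u(c)-u(c/2)\le2^{\g_1}cu'(c)$. Halving the optimal consumption thus lowers cost strictly and keeps utility finite, so $V$ is finite on an interval to the left of $x_i$.

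By Step 1, $V(\cdot+)$ is then finite and continuous at $x_i$, equals $V(x_i)$ there, and has a supergradient $y_i\ge0$. It follows that the optimal plan maximizes the Lagrangian, which is utility minus $y_i$ times cost, over all plans of finite cost. Doubling consumption raises utility, so $y_i>0$ and the budget constraint binds.

Replacing $c^B$ and $c^A$ by $I_B^i(y_iY)$ and $I_A^i(y_iY)$ on $\{1/n\le Y\le n\}$ cannot raise the Lagrangian, for any $n$. Strict concavity gives (a). The multiplier is measurable in $i$, because $y_i\pv Y=\pv{L^i(u_B^i)'(c^{B,i})+(1-L^i)(u_A^i)'(c^{A,i})}$.

\medskip\noindent{\bf Step 3: bounds and retirement.} Market clearing and \eqref{eq:scale} give $\int I_A^i(y_i)\,d\mu<\infty$. We can therefore normalize the multipliers by rescaling $Y$. Lemma \ref{lem:bounds}(a) gives $Y=\hat z(X,L)\in\YY$. Since $N_i(y_i,Y,L^i)=0$, Lemma \ref{lem:bounds}(c) gives $y_i\in[\underline y,\bar y]$.

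By Lemma \ref{lem:bounds}(b), every stopping time $\tau$, combined with the consumption in (a), is a pure plan of finite cost. Its Lagrangian is
\[
\pv{\tilde u_A^i(y_iY)}+\E\left[\int_0^\tau e^{-\rho t}h_i(y_iY_t)\,dt\right].
\]
The optimal plan does at least as well, so $L^i$ attains $\cP_i(y_iY)$. \qed

\section{Proof of Lemma \ref{lem:ito}}\label{app:B}

The function $H$ is $C^3$ in $z$ and affine in $\ell$. For $z$ in a compact set, its derivatives are bounded and Lipschitz in $\ell$, and $H_{zz}$ is bounded away from zero. Hence $\hat z$, $\hat z_x$ and $\hat z_{xx}$ are continuous in $(x,\ell)$. For bounded $x$ they are bounded, and $|\hat z(x,\ell)-\hat z(x,\ell')|\le C\|\ell-\ell'\|$. By localization we may assume that $X$ is bounded.

For a partition $(t_k)$ of $[s,t]$, write
\[
Y_t-Y_s=\sum_k\left[\hat z(X_{t_{k+1}},L_{t_k})-\hat z(X_{t_k},L_{t_k})\right]+\sum_k\left[\hat z(X_{t_{k+1}},L_{t_{k+1}})-\hat z(X_{t_{k+1}},L_{t_k})\right].
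\]
Apply It\^o's formula to each term of the first sum. The monotone path $L$ has at most countably many jumps in $\Lambda$. As the mesh tends to zero, the first sum therefore converges in probability to
\[
\int_s^t\s\hat z_x(X_r,L_r)\,dB_r+\int_s^t(\LL+\rho)\hat z(X_r,L_r)\,dr .
\]
The second sum is at most $C\sum_k\|L_{t_{k+1}}-L_{t_k}\|=C\int(L_s^i-L_t^i)\,d\mu$ in absolute value. Its limit $K_t-K_s$ satisfies the same bound, which proves the lemma. \qed

\end{document}
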